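# Estimating the Optimal Performance of Multi-Class Classification from a Random Fraction of the Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels give direct access to the Bayes error rate (BER), but only for the classes that were annotated. We ask what they reveal about a larger task of which those classes are a small part. Consider $M$ equally likely classes with arbitrary distributions on an arbitrary feature space. Each class is retained independently with probability $p\le1/3$, and $n$ exact soft labels are collected for the retained task. Suppose that $N=\min\{n,pM\}$ exceeds an absolute constant.

We prove that the minimax error for the BER of the full task is $N^{-p/(2-2p)}$, up to a factor $O((1+p\ln N)^3)$. Over losses in $[0,1]$ that merge the classes into at most $J\ge2$ superclasses, the worst minimax error has exact order $\min\{1,J/(p\ln N)\}$. Over all losses in $[0,1]$ of pseudo-dimension at most $d$, with $d\ge2$, uniformly consistent estimation of the Bayes risk is possible if and only if $p\ln N/d\to\infty$. For fixed $d$ and $n\ge pM$, the threshold is therefore $M/\ln M$ annotated classes.

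## 1 Introduction

The BER is the smallest error probability that any classifier can attain on a task. It shows how much room a benchmark leaves for improvement, and it allows tasks to be compared. Ishida et al. [7] estimated the binary BER by averaging a function of soft labels, that is, of class posterior probabilities. Jeong, Cardone and Dytso [8] extended this approach to $M$ classes through the largest order statistic of the soft label. They also compared ten-class benchmarks with versions whose classes are merged into two or three groups.

These estimators need a posterior over every class. This is feasible for ten classes, but tasks such as face recognition have many thousands. A natural shortcut is to annotate a subtask with fewer classes. Its BER can be very different from that of the full task: if most classes are left out, so are most of the classes with which a given feature could be confused.

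Predicting performance on more classes than were observed has been studied by Zheng, Achanta and Benjamini [22] and by Slavutsky and Benjamini [16]. To our knowledge, its worst-case limits have not been determined. We determine them for the optimal performance, with no assumption on the class distributions. Appendix A reviews earlier work and identifies the ideas that we borrow.

**Contributions.** The following statements are for equal priors, $p\le1/3$, losses in $[0,1]$, and $N=\min\{n,pM\}$ above an absolute constant.

- In Section 3 we estimate the BER by a signed combination of all the order statistics of each soft label. Its error is at most $4N^{-p/(2-2p)}$, and this exponent is optimal (Theorem 1).
- In Section 4 we prove a transfer principle. The mean of any bounded function of the *unobserved* full soft label can be estimated essentially as well as that function can be approximated by polynomials of degree of order $p\ln N$ (Theorem 2).
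- For losses on $J$ superclasses we obtain the worst-case rate $\min\{1,J/(p\ln N)\}$, with matching bounds (Theorem 3). In particular, merging the classes into two halves makes the BER much harder to estimate.
- For losses of pseudo-dimension at most $d$, we show that $p\ln N\asymp d$ is the threshold for uniformly consistent estimation (Theorem 4).

The upper bounds also cover unequal priors and perturbed labels. Those of Section 4 extend to one-hot labels collected on chosen subsets of the retained classes.

**Notation.** We write $[M]=\{1,\dots,M\}$, and $\mathcal P_M$ is the probability simplex in $\mathbb R^M$. For a nonnegative vector $\mathbf v$, $|\mathbf v|$ is the sum of its entries and $v_{[1]}\ge v_{[2]}\ge\cdots$ are its sorted entries. The vector $\mathbf v_{\mathcal S}$ is $\mathbf v$ with the entries outside $\mathcal S$ set to zero. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

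## 2 Problem formulation

A task is the law of a feature $X$, in any measurable space, together with a class $Z\in[M]$. The priors $\pi_j=\Pr(Z=j)>0$ are known. The soft label $\mathbf Y\in\mathcal P_M$ has entries $Y_j=\Pr(Z=j\mid X)$.

**Definition 1 (Bayes risk).** A loss is a function $\ell:\mathcal A\times[M]\to[0,1]$, where $\mathcal A$ is a finite set of actions. Its Bayes risk is
$$R_\ell=\mathbb E[\Phi_\ell(\mathbf Y)],\qquad \Phi_\ell(\mathbf y)=\min_{a\in\mathcal A}\sum_j\ell(a,j)y_j .$$
For $\ell_{01}(a,j)=\mathbb 1\{a\ne j\}$ this is the BER, $P_e=1-\mathbb E[Y_{[1]}]$.

For $\mathcal S\subseteq[M]$, the *$\mathcal S$-task* is the law of $(X,Z)$ given $Z\in\mathcal S$. Its soft label is $\mathbf Y_{\mathcal S}/|\mathbf Y_{\mathcal S}|$. We write $\pi(\mathcal S)=\sum_{j\in\mathcal S}\pi_j$.

**Definition 2 (Class-sampled dataset).** Each class is put in $\mathcal S$ independently with probability $p$. The dataset $\mathcal D$ consists of $\mathcal S$ and $n$ independent pairs $(x_i,\mathbf y_i)$ of features and soft labels from the $\mathcal S$-task. There are no pairs if $\mathcal S$ is empty.

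The effective sample size is
$$N=\min\Big\{n,\ \frac{p}{\sum_j\pi_j^2}\Big\},$$
and we always assume $N\ge1$. For equal priors, $N=\min\{n,pM\}$.

**Definition 3 (Minimax error).** We set $\mathfrak M(\ell)=\inf_\psi\sup\mathbb E|\psi(\mathcal D)-R_\ell|$, where the supremum is over all $M$-class tasks with equal priors. The estimator $\psi$ may depend on $M$, $p$ and $\ell$.

All lower bounds below assume $p\le1/3$ and $N\ge N_0$, where $N_0$ is an absolute constant.

## 3 BER estimation from sampled classes

A retained class that ranks first in $\mathbf y_i$ may rank below an unseen class in the full task. The lower order statistics of $\mathbf y_i$ indicate how often this happens. We combine them using the Laguerre polynomials $\Lambda_k(t)=\sum_{i=0}^k\binom ki(-t)^i/i!$.

**Definition 4 (Order-statistics estimator).** Let $L=\frac{p}{1-p}\ln N$ and $\alpha_k=\int_0^Le^{-t}\Lambda_k(t/p)\,dt$. Define
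$$\psi_{\rm ord}(\mathcal D)=1-\frac{\pi(\mathcal S)}{pn}\sum_{i=1}^n\sum_{k=0}^{M-1}\alpha_k\,(\mathbf y_i)_{[k+1]} .$$

The following theorem is proved in Appendices B.2 and B.6.

**Theorem 1.** *Let $p\le1/3$.*

1. *(Upper bound) For every task, $\mathbb E|\psi_{\rm ord}-P_e|\le4N^{-p/(2-2p)}$.*
2. *(Lower bound) For equal priors and $N\ge N_0$,*
$$\mathfrak M(\ell_{01})\ge c\,(1+p\ln N)^{-3}N^{-p/(2-2p)} .$$

In this range the minimax error tends to zero exactly when $p\ln N\to\infty$. If $n\ge pM$, this says that the number of annotated classes grows faster than $M/\ln M$.

**Example 1.** For $p\ge1/2$, use the weights $\alpha_k=(1-1/p)^k$ instead. The estimator is then unbiased, with variance at most $3/N$ (Appendix B.2). At $p=1$ it is the estimator of [8]. At $p=1/2$ it uses the alternating sum $y_{[1]}-y_{[2]}+y_{[3]}-\cdots$.

**Remark 1 (Optimality matters).** No such result holds for the error of an arbitrary classifier that selects the class with the highest score, if only the scores of retained classes are seen. Start from a perfect classifier and give one class the highest score everywhere. The error rises from $0$ to $1-1/M$, yet with probability $1-p$ nothing observable changes. For the Bayes classifier, the influence of a class is limited by its prior.

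## 4 Estimation for general losses

Other losses involve sums of posterior probabilities, so the rank of a class no longer determines its contribution. For a measurable $\Phi:\mathcal P_M\to[0,1]$, let
$$E_r(\Phi)=\min_{\deg P\le r}\ \sup_{\mathbf y\in\mathcal P_M}|P(\mathbf y)-\Phi(\mathbf y)| .$$
Our main tool is the next theorem, proved in Appendix B.3.

**Theorem 2 (Transfer principle).** *Let $p\in(0,1]$ and $r=\lfloor p\ln N/200\rfloor$. For every $\Phi$ there is an estimator $\psi_\Phi$ such that, for every task,*
$$\mathbb E\big|\psi_\Phi(\mathcal D)-\mathbb E[\Phi(\mathbf Y)]\big|\le E_r(\Phi)+2N^{-p/64}.$$

A polynomial of degree $r$ in $\mathbf Y$ is the expected score of $r$ independent labels of one feature. Consider this score on a random fraction $s$ of the classes. It can be measured for $s\le p$, and we need it at $s=1$. We show that it obeys a bound in the complex disc $|1-s|<1$ that does not depend on the task. Interpolation at $O(\ln N)$ values of $s$ then reaches $s=1$.

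### 4.1 Merged classes

Let $\mathcal L_J$ be the set of losses for which $[M]$ can be split into at most $J$ *superclasses* so that $\ell(a,j)$ depends on $j$ only through its superclass. Let $\ell_{\rm bin}\in\mathcal L_2$ be the 0–1 loss for two superclasses whose sizes differ by at most one. The next theorem is proved in Appendices B.4 and B.7.

**Theorem 3.** *Let $J\ge2$.*

1. *(Upper bound) For every $\ell\in\mathcal L_J$ and every task, $\mathbb E|\psi_{\Phi_\ell}-R_\ell|\le CJ/(p\ln N)$.*
2. *(Lower bound) For equal priors, $p\le1/3$ and $N\ge N_0$,*
$$\sup_{\ell\in\mathcal L_J}\mathfrak M(\ell)\ge c\min\Big\{1,\frac J{p\ln N}\Big\},\qquad \mathfrak M(\ell_{\rm bin})\ge c\min\Big\{1,\frac1{p\ln N}\Big\}.$$

Take $p=1/3$. The $M$-class BER can be estimated with error of order $N^{-1/4}$. After the same classes are merged into two halves, the best possible error is of order $1/\ln N$.

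**Example 2.** For even $M$ and equal priors, $1-2R_{\ell_{\rm bin}}$ is the total variation distance between two uniform mixtures of $M/2$ arbitrary distributions. Let $n\ge M$ and $C/\ln M\le\varepsilon\le c$. Theorem 3 shows that estimating this distance to accuracy $\varepsilon$ takes $\Theta(M/(\varepsilon\ln M))$ randomly sampled components, whatever the dimension of the feature space.

### 4.2 Arbitrary losses

The *dimension* of $\ell$ is the pseudo-dimension of the family $\{\ell(a,\cdot):a\in\mathcal A\}$. For losses with values in $\{0,1\}$ this is the VC dimension. Top-$k$ error has dimension at most $k$. The 0–1 loss on any number of superclasses has dimension at most one. The next theorem is proved in Appendix B.4.

**Theorem 4.** *Let $d\ge2$. For every loss of dimension at most $d$ and every task, $\mathbb E|\psi_{\Phi_\ell}-R_\ell|\le C\sqrt{d/(p\ln N)}$. For equal priors, $p\le1/3$ and $N\ge N_0$,*
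$$c\min\Big\{1,\frac d{p\ln N}\Big\}\le\sup_{\dim\ell\le d}\mathfrak M(\ell)\le C\sqrt{\frac d{p\ln N}} .$$
*In this range, the supremum tends to zero if and only if $p\ln N/d\to\infty$.*

### 4.3 Noisy labels, one-hot labels and fixed class counts

The upper bounds survive the following changes to the data model. The proofs are in Appendix B.8.

**Proposition 1.**

1. *(Noise and outliers) Suppose that the soft labels are replaced by nonnegative vectors $\tilde{\mathbf y}_i$ with $\frac1n\sum_i\|\tilde{\mathbf y}_i-\mathbf y_i\|_1\le\delta\le1$. All the upper bounds hold, up to constants, with $N$ replaced by $\min\{N,\delta^{-2}\}$.*
2. *(One-hot labels) Suppose that, in place of each soft label, one may choose $\mathcal T\subseteq\mathcal S$ and obtain $r$ independent one-hot labels of a single feature from the $\mathcal T$-task. The bound of Theorem 2 is still attainable.*
3. *(Fixed count) Suppose that the priors are equal and a uniformly random set of $m$ classes is annotated, with $2\le m\le M/2$. All the upper bounds hold with $p=m/(2M)$, up to constants and an additive $e^{-m/6}$.*

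Part 3 covers the model of [22], in which classes are drawn independently from a population. There, the first $m$ classes predict the BER of the first $M$ consistently whenever $2m\le M=o(m\ln\min\{m,n\})$.

## 5 Conclusion

For a balanced task and a loss of fixed dimension, soft labels on a vanishing random fraction of the classes suffice to estimate the optimal performance. In the worst case that fraction must be much larger than $1/\ln N$. Beyond this threshold, the attainable accuracy depends strongly on the loss.

The bounds in Theorem 4 locate the threshold but leave a gap between $d/(p\ln N)$ and its square root. The constants in Theorem 2 have not been optimized, and we make no claim about its performance at practical sample sizes.

# Appendices

## A Related work

**Direct estimation of the BER.** The estimators in [7, 8, 18] handle soft labels, averaged hard labels and several kinds of corruption. In all of them the annotated task is also the target task.

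**From few classes to many.** Garber and Djouadi [3] bound the multi-class BER through pairwise risks. Approximate inclusion–exclusion [6] recovers the measure of a union from all intersections of small order. Both use information about every class or set. The works [16, 22] extrapolate the accuracy of a given score-based classifier. Remark 1 shows that this needs assumptions that the Bayes risk does not.

**Estimating the unseen.** Logarithmic gains are known for unseen species [4, 11], for properties of discrete distributions [5, 19], and for counting distinct elements [21]. Eriksson [2] also treats set-valued observations.

If every class is a point mass, estimating $P_e$ amounts to counting distinct elements. The exponent in Theorem 1 is the one found for that problem in [15] and for population recovery in [14]. Our lower bound adapts their complex-analytic construction. What Theorem 1 adds is that arbitrarily overlapping classes are no harder, together with the dependence on $n$. Theorems 2–4 are our main contribution. There, the contributions of the classes at a feature are arbitrary real numbers, so estimators based on counts do not apply.

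**Techniques.** Polynomial approximation is a standard tool in this literature [5, 21]. The Laplace representation in Appendix B.3 is familiar from random partitions [13], and interpolation by Blaschke products is classical [12].

## B Proofs and auxiliary results

### B.1 A variance bound

**Lemma 1.** *Let $G:\mathbb R_+^M\to\mathbb R$ be homogeneous of degree one and $B$-Lipschitz for $\|\cdot\|_1$. Let $T_G=\frac{\pi(\mathcal S)}{pn}\sum_iG(\mathbf y_i)$. Then*
$$\mathbb E[T_G\mid\mathcal S]=\frac1p\,\mathbb E[G(\mathbf Y_{\mathcal S})\mid\mathcal S],\qquad \operatorname{Var}(T_G)\le\frac{3B^2}N,$$
*where $\mathbf Y$ is the soft label of the full task, independent of $\mathcal S$.*

*Proof.* The feature law of the $\mathcal S$-task has density $|\mathbf Y_{\mathcal S}|/\pi(\mathcal S)$ with respect to that of the full task. Homogeneity gives the first identity.

Adding or removing class $j$ changes $\mathbb E[T_G\mid\mathcal S]$ by at most $B\,\mathbb E[Y_j]/p=B\pi_j/p$. By the Efron–Stein inequality [1], the variance of this conditional mean is at most $\sum_jp(1-p)(B\pi_j/p)^2\le B^2/N$.

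Since $|G|\le B$ on $\mathcal P_M$, the expected conditional variance is at most
$$\frac{B^2\,\mathbb E[\pi(\mathcal S)^2]}{p^2n}\le\frac{B^2(1+1/N)}n\le\frac{2B^2}N.\qquad\square$$

### B.2 Proof of the upper bound in Theorem 1

Let $G(\mathbf v)=\sum_k\alpha_kv_{[k+1]}$, so that $\psi_{\rm ord}=1-T_G$. Sorting does not increase $\ell_1$ distances, so Lemma 1 applies with $B=\sup_k|\alpha_k|$.

Fix $\mathbf y$ and an ordering of its entries. The class of rank $j+1$ is retained with probability $p$. Its rank among the retained class is then $1+\mathrm{Bin}(j,p)$. Hence
$$\frac1p\,\mathbb E[G(\mathbf y_{\mathcal S})]=\sum_{j\ge0}\beta_j\,y_{[j+1]},\qquad \beta_j=\mathbb E[\alpha_{\mathrm{Bin}(j,p)}]. \tag{1}$$

The identity $\mathbb E\binom{\mathrm{Bin}(j,p)}i=\binom jip^i$ gives $\beta_j=\int_0^Le^{-t}\Lambda_j(t)\,dt$. We use the classical facts [17]
$$\int_0^\infty e^{-t}\Lambda_j(t)\,dt=\mathbb 1\{j=0\},\qquad |\Lambda_j(t)|\le e^{t/2}\quad(t\ge0).$$
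They give $|\beta_j-\mathbb 1\{j=0\}|\le2e^{-L/2}$. Since $|\mathbf y|=1$, the bias is at most $2N^{-p/(2-2p)}$. They also give
$$B\le\frac{2p}{1-2p}\,e^{L(1-2p)/(2p)}\le2\sqrt N\,N^{-p/(2-2p)} .$$
By Lemma 1, the mean squared error is at most $(4+12)N^{-p/(1-p)}$. $\square$

For the weights of Example 1, (1) holds with $\beta_j=\mathbb 1\{j=0\}$, and $B=1$.

### B.3 Proof of Theorem 2

For $r=0$ a constant estimator suffices, so let $r\ge1$.

**Step 1: a bounded kernel.** Let $P$ attain $E_r(\Phi)\le1/2$. Multiplying its terms by powers of $|\mathbf y|$, we may take $P$ homogeneous of degree $r$. Then
$$P(\mathbf y)=\sum_{j_1,\dots,j_r}h(j_1,\dots,j_r)\,y_{j_1}\cdots y_{j_r}$$
with $h$ symmetric. With $\mathbf e_j$ the standard basis vectors, polarization gives
$$h(j_1,\dots,j_r)=\frac1{r!}\sum_{I\subseteq[r]}(-1)^{r-|I|}P\Big(\sum_{i\in I}\mathbf e_{j_i}\Big).$$
Since $|P|\le3/2$ on $\mathcal P_M$, we get $|h|\le\frac32(2r)^r/r!\le h_0:=\frac32(2e)^r$.

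Put $F(\mathbf v)=|\mathbf v|^{1-r}P(\mathbf v)$ and $F(\mathbf 0)=0$. This function is homogeneous of degree one, and its partial derivatives are bounded by $2rh_0$.

**Step 2: a bound in the complex plane.** Let $\mathcal S_s$ contain each class independently with probability $s$, and set $\varphi(s)=\mathbb E[F(\mathbf Y_{\mathcal S_s})]$. This is a polynomial in $s$, and $\varphi(1)=\mathbb E[P(\mathbf Y)]$. We claim that, for complex $s$ with $t:=1-|1-s|>0$,
$$|\varphi(s)|\le h_0\,|s|^r\,t^{1-r}. \tag{2}$$

For $x>0$ we have $x^{1-r}=\int e^{-ux}\,\omega(du)$ with a positive measure $\omega$. It is $u^{r-2}du/(r-2)!$ on $(0,\infty)$ if $r\ge2$, and a unit mass at zero if $r=1$. Writing $D=\{j_1,\dots,j_r\}$, we obtain
$$\varphi(s)=\mathbb E\sum_{j_1,\dots,j_r}h(j_1,\dots,j_r)\,Y_{j_1}\cdots Y_{j_r}\;s^{|D|}\int e^{-u|\mathbf Y_D|}\prod_{l\notin D}\big(1-s+se^{-uY_l}\big)\,\omega(du),$$
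where terms with $Y_{j_1}\cdots Y_{j_r}=0$ are omitted.

For $a\in[0,1]$,
$$|1-s+sa|\le a+|1-s|(1-a)=1-t+ta .$$
Also $t\le|s|$, so $|s|^{|D|}\le(|s|/t)^rt^{|D|}$. Therefore $|\varphi(s)|$ is at most $h_0(|s|/t)^r$ times the same expression with $h\equiv1$ and $s=t$. That expression equals $\mathbb E|\mathbf Y_{\mathcal S_t}|=t$, which proves (2).

Now put $s=1/(\zeta+3/4)$ and $\chi(\zeta)=s^r\varphi(s)$. For $\operatorname{Re}\zeta\ge0$,
$$1-|1-s|^2=|s|^2\big(2\operatorname{Re}(1/s)-1\big)\ge|s|^2/2,$$
so $t\ge|s|^2/4$. Thus
$$|\chi(\zeta)|\le\frac{4^{r-1}h_0}{|\zeta+3/4|^2},\qquad\chi(1/4)=\varphi(1). \tag{3}$$

**Step 3: interpolation.** Let $L=\lfloor(\ln N)/8\rfloor$. For $i\in[L]$, set $\zeta_i=L/(pi)$ and $s_i=1/(\zeta_i+3/4)\le p$. Define
$$\Theta(\zeta)=\prod_{i=1}^L\frac{\zeta_i-\zeta}{\zeta_i+\zeta},\qquad \gamma_i=-\frac{\Theta(1/4)}{\Theta'(\zeta_i)(\zeta_i-1/4)} .$$
Since $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$, we have $0<\Theta(1/4)\le e^{-p(L+1)/4}\le N^{-p/32}$.

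On the imaginary axis and at infinity, $|\Theta|=1$. Apply the residue theorem to $\chi(\zeta)/(\Theta(\zeta)(\zeta-1/4))$ in the right half-plane. By (3),
$$\Big|\varphi(1)-\sum_i\gamma_is_i^r\varphi(s_i)\Big|\le\frac{\Theta(1/4)}{2\pi}\int_{\mathbb R}\frac{4^rh_0\,dx}{x^2+9/16}\le(8e)^rN^{-p/32}\le N^{-p/64}. \tag{4}$$
The last step uses $\ln(8e)/200<1/64$.

Moreover,
$$\frac1{|\Theta'(\zeta_i)|}=2\zeta_i\prod_{l\ne i}\frac{i+l}{|i-l|}=\zeta_i\binom{L+i}i\binom Li .$$
As $\zeta_i\ge1$ and $\binom{L+i}i\le2^{L+i}$, this gives $\Gamma:=\sum_i|\gamma_i|\le\frac43\,6^L\le\frac43N^{1/4}$.

**Step 4: the estimator.** Let $\mathcal T_i$ contain each class independently with probability $s_i/p$. Set
$$G(\mathbf v)=p\sum_i\gamma_is_i^r\,\mathbb E[F(\mathbf v_{\mathcal T_i})],\qquad\psi_\Phi=T_G .$$
The set $\mathcal S\cap\mathcal T_i$ has the law of $\mathcal S_{s_i}$. By Lemma 1, $\mathbb E[\psi_\Phi]=\sum_i\gamma_is_i^r\varphi(s_i)$.

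The Lipschitz constant of $G$ is at most $2rh_0\Gamma\le B:=(8e)^rN^{1/4}$, and $B/\sqrt N\le N^{-p/64}$. By (4) and Lemma 1, the root mean squared distance from $\psi_\Phi$ to $\mathbb E[P(\mathbf Y)]$ is at most $2N^{-p/64}$. Adding the approximation error $E_r(\Phi)$ finishes the proof. $\square$

### B.4 Proofs of the upper bound in Theorem 3 and of Theorem 4

If $p\ln N<200$, the upper bounds are trivial. Otherwise $r\ge p\ln N/400$. By Theorem 2 it suffices to show $E_r(\Phi_\ell)\le CJ/r$ and $E_r(\Phi_\ell)\le C\sqrt{d/r}$, respectively.

*Superclasses.* We use the theorem of Newman and Shapiro [10]: a 1-Lipschitz function on the Euclidean unit ball of $\mathbb R^J$ is within $CJ/k$ of a polynomial of degree at most $k$.

Apply it with $k=2r$ to $f(\mathbf z)=\min_a\sum_b\ell(a,b)z_b^2$, where $b$ ranges over superclasses. This function is 2-Lipschitz on the ball. Averaging the approximant over sign changes gives a polynomial of degree at most $r$ in $z_1^2,\dots,z_J^2$, with no larger error. Now substitute for $z_b^2$ the sum of $y_j$ over superclass $b$.

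*Bounded dimension.* Let $\hat{\mathbf y}$ be the empirical distribution of $r$ draws from $\mathbf y$. Then $\mathbb E[\Phi_\ell(\hat{\mathbf y})]$ is a polynomial of degree $r$ in $\mathbf y$. For a $[0,1]$-valued family of pseudo-dimension at most $d$,
$$\mathbb E\max_a\Big|\sum_j\ell(a,j)(\hat y_j-y_j)\Big|\le C\sqrt{d/r}$$
by [20, Theorems 2.6.7 and 2.14.1]. This bounds $E_r(\Phi_\ell)$.

Finally, two classes in the same superclass cannot be shattered. So every loss in $\mathcal L_d$ has dimension at most $d$, and the lower bound in Theorem 4 follows from Theorem 3. $\square$

### B.5 A reduction for the lower bounds

In Appendices B.5–B.7 the priors are equal, $p\le1/3$, and $p'=p(1+N^{-1/4})$.

Split the classes into $J$ groups of sizes $M_b\in\{\lfloor M/J\rfloor,\lceil M/J\rceil\}$. We use tasks in which every class is a point mass. The classes at one point form a *block*, whose *composition* $\mathbf m\in\mathbb N^J$ counts its members in each group.

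A block contributes $\Psi(\mathbf m)/M$ to the Bayes risk. If the loss depends only on the group, then $\Psi(\mathbf m)=\min_a\sum_b\ell(a,b)m_b$. For $\ell_{01}$ we take $J=1$ and $\Psi(m)=(m-1)_+$. In both cases $0\le\Psi(\mathbf m)\le|\mathbf m|$, and removing one member changes $\Psi$ by at most one.

For a signed measure $\nu$ on $\mathbb N^J$, let $\nu^s$ be its image when each member is kept independently with probability $s$. We call this *thinning*. It replaces each variable $u$ of the generating function by $1-s+su$.

**Lemma 2.** *There is an absolute constant $Q_0$ with the following property. Let $Q_0\le Q\le N^{1/20}$, and let $\nu_0,\nu_1$ be probability measures on $\mathbb N^J$ such that:*

*(a) both have mean $(\bar m/J)(1,\dots,1)$ and mass at least $1/2$ at $\mathbf 0$, and $J$, $1/\bar m$ and $\mathbb E_{\nu_i}|\mathbf m|^2$ are at most $Q$;*

*(b) $\Delta:=|\mathbb E_{\nu_0}\Psi-\mathbb E_{\nu_1}\Psi|/\bar m\ge N^{-1/3}$;*

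*(c) for $s\in\{p,p'\}$,*
$$D(s):=\sum_{\mathbf k}|\mathbf k|\,\frac{(\nu_0^s(\mathbf k)-\nu_1^s(\mathbf k))^2}{\nu_0^s(\mathbf k)+\nu_1^s(\mathbf k)}\le\frac p{NQ^9}.$$

*Then $\mathfrak M(\ell)\ge\Delta/20$.*

*Proof.* Below, $o(1)$ denotes a quantity that is uniformly small when $Q_0$ is large.

**Step 1: two random tasks.** Let $\eta=50Q^2/\sqrt M$ and $K=\lceil(1+\eta)M/\bar m\rceil\le3MQ$. Since $M\ge N$, we have $12\eta\le\Delta$ for large $Q_0$.

Under hypothesis $i$, draw $K$ independent blocks from $\nu_i$. Let $M_b'$ be the total number of their members in group $b$. The variances of the $M'_b$ sum to at most $3MQ^2$. By Chebyshev's inequality, with probability at least $0.995$ every $M_b'$ is within $\eta M/(2J)$ of its mean. In that case
$$M/J+1\le M_b'\le(1+2\eta)M/J\quad\text{for all }b. \tag{5}$$

On (5), keep $M_b$ uniformly chosen members of group $b$, and give them the class names of that group in random order. The feature of a class is the index of its block. Off (5), use any fixed task.

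At most $2\eta M$ members are deleted. A second use of Chebyshev's inequality shows that, with probability at least $0.99$,
$$|R_\ell-K\,\mathbb E_{\nu_i}\Psi/M|\le3\eta\le\Delta/4 .$$
The two centers differ by at least $\Delta$. It therefore suffices to show that the two laws of $\mathcal D$ have total variation distance at most $1/2$. Every estimator then errs by at least $\Delta/4$ with average probability at least $0.24$.

Given the blocks, and on (5), the retained classes of group $b$ form a uniform $k_b$-subset of its $M_b'$ members. Here the $k_b\sim\mathrm{Bin}(M_b,p)$ are independent. The dataset amounts to $n$ uniform draws from the retained classes, each revealing its block and the retained members of that block. The class names are uniformly random and carry no further information.

**Step 2: an independent experiment.** In experiment $\mathcal E(s,\lambda)$, each member is kept with probability $s$ and marked with probability $\lambda$, all independently. A block with a kept and marked member reports its kept members, with their groups and marks. Every other block reports a blank.

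We bound the sum of $(a-b)^2/(a+b)$ over the possible reports of one block, where $a$ and $b$ are the probabilities of the report under the two hypotheses. A block with kept composition $\mathbf k$ is nonblank with probability at most $\lambda|\mathbf k|$. So the nonblank reports contribute at most $\lambda D(s)$. The blank has $a+b\ge1$, and it contributes at most $2\lambda D(s)$ by Cauchy–Schwarz.

This sum dominates the squared Hellinger distance, which is subadditive over the blocks. Hence the two laws of $\mathcal E(s,\lambda)$ have total variation distance at most
$$\sqrt{3K\lambda D(s)}. \tag{6}$$
We now generate $\mathcal D$ approximately from such an experiment, by a rule that does not depend on the hypothesis.

**Step 3: many soft labels.** Suppose that $2n/(pM)>Q^{-7}$. Run $\mathcal E(p',1)$ and draw the $k_b$ independently. Retain a uniform $k_b$-subset of the kept members of group $b$.

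On (5), this reproduces the retained classes unless some group has too few kept members. By Chebyshev's inequality, that has probability at most $\sum_b3\sqrt N/(pM_b)=o(1)$. Since $K\le6Q^8N/p$, the bound (6) is $o(1)$.

**Step 4: few soft labels.** Suppose that $\lambda:=2n/(pM)\le Q^{-7}$, so that $N=n$. In the true experiment, mark each member independently with probability $\lambda$.

The number of marked retained classes is $\mathrm{Bin}(M,p\lambda)$. It is at least $n$ with probability $1-o(1)$. In that case, $n$ distinct marked retained classes chosen at random form a uniform sample without replacement from $\mathcal S$. Adding repetitions, whose law depends only on $|\mathcal S|$, gives $n$ independent draws. Thus $\mathcal D$ can be generated from the $k_b$ and the block reports, with the retained classes as the kept members.

Let $f$ be the number of members in blocks that contain a mark. Then $\mathbb E[f]\le3\lambda MQ^2$. With probability at least $0.99$, we have $f\le300\lambda MQ^2\le M/(2J)$. Condition on blocks and marks that satisfy this and (5).

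Reveal the $k_b$, and then the retention indicators of these $f$ members one at a time. Suppose that $t\le M_b'/2$ indicators of group $b$ have been revealed, of which $U_t$ equal one. The next equals one with probability $p_t=(k_b-U_t)/(M_b'-t)$. Given $k_b$, the variable $U_t$ is hypergeometric. Therefore
$$\mathbb E(p_t-p)^2\le\frac p{M_b'}+p^2\Big(1-\frac{M_b}{M_b'}\Big)^2+\frac{tp}{(M_b'-t)^2}\le12p\eta^2 .$$

The relative entropy of $\mathrm{Ber}(p_t)$ with respect to $\mathrm{Ber}(p)$ is at most $(p_t-p)^2/(p(1-p))$. By the chain rule, replacing the indicators by $\mathrm{Ber}(p)$ variables, independent of each other and of the $k_b$, costs relative entropy at most $18\eta^2f\le C\lambda Q^6=o(1)$. By Pinsker's inequality it costs $o(1)$ in total variation.

After this replacement the reports are those of $\mathcal E(p,\lambda)$. Since $K\lambda\le6QN/p$, the bound (6) is again $o(1)$.

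In both cases the two laws of $\mathcal D$ are within $0.03+o(1)\le1/2$ in total variation. $\square$

### B.6 Proof of the lower bound in Theorem 1

We identify signed measures with their generating functions. Write $\|f\|_{(k)}=\sum_{\mathbf m}(1+|\mathbf m|)^k|f_{\mathbf m}|$. These norms are submultiplicative, and thinning does not increase them.

**Lemma 3.** *For $L\ge1$, let $\rho(u)=(1-u)^6\exp(-Lu/(1-u))=\sum_j\rho_ju^j$. Then $\rho_0=1$ and $\sum_j\rho_j=\sum_jj\rho_j=0$. For $0<s\le1$,*
$$\|\rho^s\|_{(2)}+\Big(\sum_j(1+j)^6(\rho^s_j)^2\Big)^{1/2}\le CL^3e^{L-L/(2s)} .$$

*Proof.* Put $w=1/(s(1-u))$. Then $\rho^s(u)=w^{-6}e^{-L(w-1)}$ and $d/du=sw^2\,d/dw$. In the unit disc, $\operatorname{Re}w\ge1/(2s)$. So $\rho^s$ and its first three derivatives are bounded there by $CL^3e^{L-L/(2s)}$.

Parseval's identity bounds the weighted sum of squares, and Cauchy–Schwarz then bounds $\|\rho^s\|_{(2)}$. The two sums vanish because $\rho(u)$ and $\rho'(u)$ tend to zero as $u\uparrow1$. $\square$

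Choose $A=CL^3e^{L/2}\ge\|\rho\|_{(2)}$. Let $\beta$ be the probability measure on $\{1,2,\dots\}$ with $\beta(j)\propto j^{-4}$. Let $\rho_+$ and $\rho_-$ be the positive and negative parts of $\rho$. Define $\nu_0$ and $\nu_1$ as $\beta/4+\rho_+/(4A)$ and $\beta/4+\rho_-/(4A)$, with the remaining mass placed at zero.

Then $\nu_0-\nu_1=\rho/(4A)$, and condition (a) of Lemma 2 holds with an absolute constant $Q$. Since $\Psi(m)=m-1+\mathbb 1\{m=0\}$,
$$\Delta=\frac1{4A\bar m}\ge cL^{-3}e^{-L/2}.$$

For fixed $k\ge1$, the weights $s\Pr(\mathrm{Bin}(j,s)=k)$, $j\ge k$, form a negative binomial law with mean at most $(k+1)/s$. Jensen's inequality gives $\beta^s(k)\ge cs^3(k+1)^{-4}$. By Lemma 3,
$$D(s)\le\frac C{s^3A^2}\sum_k(1+k)^5(\rho_k^s)^2\le Cs^{-3}e^{-L(1-s)/s}.$$
So condition (c) holds for
$$L=1+\frac{p'}{1-p'}\ln\frac{CN}{p^4}\le\frac p{1-p}\ln N+C .$$

This gives $\Delta\ge c(1+p\ln N)^{-3}N^{-p/(2-2p)}$. The exponent of $1/N$ is at most $1/4$, so condition (b) holds for $N\ge N_0$. Lemma 2 completes the proof. $\square$

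### B.7 Proof of the lower bound in Theorem 3

Multiplying a signed measure by $\rho$ hides it after thinning, but can inflate its norm exponentially. We avoid this cost by modifying $\rho$ so that it acts only by adding many random members. We then apply it to a measure that such additions almost erase.

**Lemma 4.** *For every integer $H$ above an absolute constant, there are probability measures $\mu_0,\mu_1$ on pairs $\mathbf m=(m_+,m_-)\in\mathbb N^2$ with the following properties.*

*(i) They are symmetric in $m_+$ and $m_-$ and have the same mean, with $H\le\mathbb E|\mathbf m|\le3H$.*

*(ii) Under both, $\mathbb E|\mathbf m|^2\le CH^2$ and $\mathbb E(m_+-m_-)^2\le C$.*

*(iii) $\mathbb E_{\mu_1}|m_+-m_-|-\mathbb E_{\mu_0}|m_+-m_-|\ge c$.*

*(iv) $\|\mu_1^s-\mu_0^s\|_{(0)}\le Ce^{-H/(2000s)}$ for $0<s\le2/5$.*

*Proof.* **Step 1: a localized oscillating measure.** Let $g(x)=(x-1/2)_+^5$, and let $g_H(x)=\mathbb E[g(\mathrm{Bin}(H,x)/H)]$ be its Bernstein polynomial. Define real numbers $\sigma_z=\sigma_{-z}$ by
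$$\sum_{|z|\le H}\sigma_ze^{iz\theta}=-g_H(\sin^2(\theta/2)).$$
Then $\sum_z\sigma_z=0$. The first four derivatives of $g_H$ are bounded by the suprema of those of $g$. Hence $|\sigma_z|\le C(1+|z|)^{-4}$.

Fejér's identity states that $|z|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos z\theta}{1-\cos\theta}\,d\theta$. Since $g_H\ge g$ by convexity,
$$\sum_z|z|\sigma_z=\frac1{2\pi}\int_{-\pi}^\pi\frac{g_H(\sin^2(\theta/2))}{1-\cos\theta}\,d\theta\ge c. \tag{7}$$

Place mass $\sigma_z$ at $(H+z,H-z)$. The generating function of this measure is
$$\sigma(u,v)=-\sum_kg(k/H)\binom Hk\Big(-\frac{(u-v)^2}4\Big)^k\Big(\frac{(u+v)^2}4\Big)^{H-k}.$$
Indeed, both sides are homogeneous of degree $2H$ and agree at $u=\bar v=e^{i\theta/2}$.

For $|u|,|v|\le1$, put $x=|u-v|^2/4$. Then $|u+v|^2/4\le1-x$. Only terms with $k>H/2$ occur, so $|\sigma(u,v)|\le(4x)^{H/2}$. With $w=(u+v)/2$, this yields
$$|\sigma^s(u,v)|\le(2s)^H,\qquad|\sigma(u,v)\,w^{4H}|\le\big(4x(1-x)^4\big)^{H/2}\le e^{-H/2}. \tag{8}$$
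By Parseval and Cauchy–Schwarz, a polynomial $f(u,v)$ of degree $k$ has $\|f\|_{(0)}$ at most $k+1$ times its supremum over $|u|,|v|\le1$. So (8) also gives norm bounds, up to polynomial factors in $H$.

**Step 2: hiding it.** Take $\rho$ from Lemma 3 with $L=H/500$. Let $T$ be the Taylor polynomial of $1/\rho$ of degree $4H-1$. The series $1/\rho$ has nonnegative coefficients. Evaluating it at $x_0=e^{-1/40}$ gives
$$\|T\|_{(0)}\le x_0^{-4H}/\rho(x_0)\le Ce^{H/10+40L}=Ce^{0.18H}.$$
We can write $\rho(w)T(w)=1+w^{4H}\kappa(w)$, where $\|\kappa\|_{(2)}\le CH^5e^{0.181H}$ by Lemma 3.

Define $\tau(u,v)=\sigma(u,v)\rho(w)T(w)$. By (8), for large $H$,
$$\|\tau-\sigma\|_{(2)}\le\|\sigma w^{4H}\|_{(2)}\|\kappa\|_{(2)}\le e^{-H/4}. \tag{9}$$

Thinning replaces $w$ by $1-s+sw$. For $s\le1/400$, Lemma 3 gives
$$\|\tau^s\|_{(0)}\le\|\sigma\|_{(0)}\|T\|_{(0)}\|\rho^s\|_{(0)}\le CH^3e^{0.182H-H/(1000s)}\le e^{-H/(2000s)} .$$
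For $1/400\le s\le2/5$, (8) and (9) give
$$\|\tau^s\|_{(0)}\le(2H+1)(4/5)^H+e^{-H/4}\le e^{-H/5}\le e^{-H/(2000s)} .$$

**Step 3: normalization.** The measure $\tau$ is symmetric. Its total mass and first moments vanish, because both $\sigma$ and $\rho(w)$ vanish at $u=v=1$.

Let $A=\|\tau\|_{(0)}/2$. We have $\|\sigma\|_{(0)}\ge g_H(1)=1/32$, so (9) gives $c\le A\le C$. Set $\mu_1=\tau_+/A$ and $\mu_0=\tau_-/A$. Properties (i)–(iii) follow from (7), (9) and the decay of $\sigma_z$. Property (iv) follows from Step 2. $\square$

We now construct measures $\nu_0,\nu_1$ on compositions with $2q$ groups, together with a loss, such that
$$\Delta\ge c/H,\qquad\|\nu_1^s-\nu_0^s\|_{(0)}\le e^{-cHq/s}\quad(s\le2/5). \tag{10}$$
We do so for $q=1$ and for all $q\ge q_0$, whenever $H\ge H_0$. Here $q_0$ and $H_0$ are absolute constants.

**Two superclasses.** For $q=1$, take $\nu_i=\mu_i$ and $\ell=\ell_{\rm bin}$. Then $\Psi(\mathbf m)=(|\mathbf m|-|m_+-m_-|)/2$, and (10) follows from Lemma 4.

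**Many superclasses.** Let $\xi(\mathbf m)=|m_+-m_-|-\vartheta|\mathbf m|$, with $\vartheta\in[0,1]$ chosen so that $\mathbb E_{\mu_1}\xi=-\mathbb E_{\mu_0}\xi=:\gamma$. By Lemma 4, we have $\vartheta\le C/H$, $\gamma\ge c$ and $\mathbb E_{\mu_i}\xi^2\le C$.

Let $\beta>0$ be a small absolute constant, fixed below. By the Gilbert–Varshamov bound [9], there is $\beta'>0$ with the following property. For $q\ge q_0$, some linear code $\mathcal C\subseteq\{0,1\}^q$ has at most $2^{\beta q}$ words and dual distance at least $\beta'q\ge2$.

Index the groups by $(i,\pm)$, $i\in[q]$. Draw $\mathbf x$ uniformly from $\mathcal C$ under $\nu_1$, and uniformly from $\{0,1\}^q$ under $\nu_0$. Given $\mathbf x$, draw the pairs $\mathbf m_i\sim\mu_{x_i}$ independently.

The actions are the pairs $(\mathbf x,\boldsymbol\epsilon)\in\mathcal C\times\{\pm1\}^q$, with
$$\ell\big((\mathbf x,\boldsymbol\epsilon),(i,\pm)\big)=\tfrac12-\tfrac14x_i(\pm\epsilon_i-\vartheta)\in[0,1].$$
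Then
$$\Psi(\mathbf m)=\tfrac12|\mathbf m|-\tfrac14V,\qquad V=\max_{\mathbf x\in\mathcal C}\sum_ix_i\,\xi(\mathbf m_i).$$

Under $\nu_1$, using the word that was drawn gives $\mathbb E[V]\ge q\gamma/2$.

Under $\nu_0$, the $\xi(\mathbf m_i)$ are independent and centered. Split each according to whether its absolute value exceeds a level $b$, and center both parts. Hoeffding's maximal inequality [1] bounds the contribution of the small parts, and the second moment bounds that of the large parts. This gives
$$\mathbb E[V]\le q\big(2b\sqrt\beta+C/b\big).$$
Choosing first $b$ and then $\beta$ makes this at most $q\gamma/4$. Since $\mathbb E|\mathbf m|\le3Hq$ is the same under both measures, $\Delta\ge c/H$.

Next, write $\mu_x=\frac12(\mu_0+\mu_1)+\frac12(-1)^x(\mu_0-\mu_1)$ and expand the product over $i$. After averaging over $\mathbf x$, the difference $\nu_1-\nu_0$ has one term for each nonzero dual word. Each term contains at least $\beta'q$ factors $\frac12(\mu_0-\mu_1)$. By Lemma 4(iv),
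$$\|\nu_1^s-\nu_0^s\|_{(0)}\le2^q\big(Ce^{-H/(2000s)}\big)^{\beta'q}.$$
This proves (10) for $H\ge H_0$.

**Choice of parameters.** For $\ell_{\rm bin}$, take $q=1$. For $\mathcal L_J$, take $q=\lfloor\min\{J/2,\ p\ln N\}\rfloor$ if this is at least $q_0$, and $q=1$ otherwise. With a large absolute constant $C_1$, set
$$H=H_0+\Big\lceil\frac{C_1\,p\ln(N/p)}q\Big\rceil\le C\Big(1+\frac{p\ln N}q\Big).$$

Replace each $\nu_i$ by its average with the unit mass at $\mathbf 0$. This preserves (10). Condition (a) of Lemma 2 then holds for $2q$ groups with some $Q\le C\ln^2N$. Condition (b) holds because $\Delta\ge c/\ln N$.

For $s\in\{p,p'\}$ and $N\ge N_0$, Cauchy–Schwarz gives
$$D(s)\le\sum_{\mathbf k}|\mathbf k|\,|\nu_1^s(\mathbf k)-\nu_0^s(\mathbf k)|\le\big(2Q\,\|\nu_1^s-\nu_0^s\|_{(0)}\big)^{1/2}\le\frac p{NQ^9},$$
by (10) and the choice of $C_1$. So condition (c) holds as well.

Lemma 2 yields $\mathfrak M(\ell)\ge c/H\ge c\min\{1,q/(p\ln N)\}$. This is the claim for $\ell_{\rm bin}$. For $\mathcal L_J$, both choices of $q$ satisfy $q\ge c\min\{J,p\ln N\}$, which gives the other claim. $\square$

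### B.8 Proof of Proposition 1

The estimators of Theorems 1 and 2 are $1-T_G$ and $T_G$. Their proofs remain valid if $N$ is replaced throughout by any smaller number that is at least one.

1. The perturbation changes $T_G$ by at most $B\delta\,\pi(\mathcal S)/p$, whose mean is $B\delta$. When $N\le\delta^{-2}$, this is at most $B/\sqrt N$, a term already present in the bounds.

2. For each of the $n$ features, choose $i$ with probability $|\gamma_i|/\Gamma$. Form $\mathcal T$ by keeping each class of $\mathcal S$ with probability $s_i/p$. From the labels $Z_1,\dots,Z_r$, record
$$\Gamma\operatorname{sign}(\gamma_i)\,s_i^r\,\pi(\mathcal T)\,h(Z_1,\dots,Z_r),$$
or zero if $\mathcal T$ is empty. Given $\mathcal S$, the records are independent, are bounded by $\Gamma h_0\le B$, and have mean $\mathbb E[T_G\mid\mathcal S]$. Their average therefore satisfies the conclusions of Lemma 1.

3. Draw $k\sim\mathrm{Bin}(M,p)$. By Chernoff's bound, $k\le m$ except with probability $e^{-m/6}$. In that case let $\mathcal S$ be a uniform $k$-subset of the annotated classes. Up to the exceptional event, $\mathcal S$ has the law in Definition 2. The statistic $\frac2n\sum_iG((\mathbf y_i)_{\mathcal S})$ has the conditional mean in Lemma 1, and its conditional variance is at most $4B^2/n$. Use it in place of $T_G$, and clip the estimate to $[0,1]$. $\square$
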